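# On optimal rates of long-step surrogate projection methods for general and smooth convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The long-step surrogate projection method of Kiwiel and Lopuch admits approximate projections. We ask how fast it can be made when exact projections are available and this freedom is used only to gain speed. We give an instance that stores one halfspace per set, needs no problem constants, and spends at most two projections per set and one quadratic program on each iteration. Suppose that finitely many closed convex sets in a Hilbert space have a common point, and that a ball of radius $\rho\ge0$ rolls inside each of them ($\rho=0$ is no restriction). Then the largest distance from the $n$th iterate to the sets is
$$O\Big(\frac{D}{n^{3/2}}+\frac{D^2}{n(D+n\rho)}\Big),$$
where $D$ is the initial distance to the intersection. The iterates remain Fejér monotone. In infinite dimensions, with the number of sets unrestricted, no deterministic method that sees the sets only through projections has a better worst-case order.

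**Keywords**

Convex feasibility problems, surrogate inequalities, Fejér monotonicity, acceleration, lower complexity bounds.

## 1 INTRODUCTION

Throughout, $C_1,\dots,C_N$ are closed convex sets in a real Hilbert space $\mathcal H$ whose intersection $C$ is nonempty. Starting from $x^0\notin C$, we seek a point of $C$. We write $P_S$ and $d_S$ for the projector on and the distance to a closed convex set $S$, and put
$$r(x)=\max_i d_{C_i}(x),\qquad D=d_C(x^0).$$

The surrogate projection method (SPM) of Kiwiel and Lopuch (1996, Algorithm 2) works as follows when all sets are in the working set. The iterate $x$ is projected on some closed convex superset of each $C_i$. This gives a halfspace $H_i\supset C_i$ that either excludes $x$ or equals $\mathcal H$. A convex combination of the corresponding inequalities defines a surrogate halfspace $\hat H$, for which $d_{\hat H}(x)$ must be at least a fixed fraction of $\max_i d_{H_i}(x)$. The next iterate is $x+\alpha(P_{\hat H}x-x)$, with $\alpha\in(0,2]$.

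The obvious choices are exact projections, the deepest surrogate and $\alpha=1$. They can be slow. Let two halfplanes form a wedge of acute angle $\theta$, and let $x^0$ lie on the prolongation of an edge. Each iterate then violates one set only, and $r(x^n)=D\sin\theta\cos^n\theta$. For $\sin^2\theta=1/(n+1)$ this is at least $D/\sqrt{e(n+1)}$.

Approximate projections are normally used because exact ones are expensive. We ask instead: *if exact projections are available, how fast can the SPM be made by choosing its approximate projections deliberately?* The answer depends on the following property.

**Definition 1** Let $0\le\rho<\infty$. A closed convex set $S$ is *$\rho$-smooth* if for every $z\notin S$, with $p=P_Sz$ and $u=(z-p)/\|z-p\|$, the closed ball with center $p-\rho u$ and radius $\rho$ lies in $S$.

Every closed convex set is $0$-smooth, and its closed $\rho$-neighborhood is $\rho$-smooth. A halfspace is $\rho$-smooth for all $\rho$. Let
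$$\Phi(n)=\frac{D}{n^{3/2}}+\frac{D^2}{n(D+n\rho)}. \tag{1}$$

We prove three things, with absolute constants throughout.

- For arbitrary sets, an instance of the SPM with one projection per set and iteration satisfies $r(x^n)\le\sqrt2D/(n+1)$.
- For $\rho$-smooth sets, an instance with two projections per set and iteration satisfies $r(x^n)=O(\Phi(n))$. Under linear regularity with constant $\kappa$ it halves $r$ in $O(\kappa)$ iterations, and in $O(\kappa^{2/3})$ iterations once $r\le\rho\kappa^{-2/3}$. The unit steps above need order $\kappa^2$.
- The order $\Phi(n)$ is optimal among deterministic projection methods when $N$ and the dimension are unrestricted.

These counts exclude the arithmetic for the quadratic program that gives the deepest cut.

For arbitrary sets, the order $D/n$ is known outside the SPM, and so is $O(\kappa)$ by restarting. One applies the minimax scheme of Nesterov (2004, §2.3) or the level methods of Lan (2015) to $\max_i d_{C_i}^2$. Those results do not provide Fejér monotonicity of the sequence that attains the rate.

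For smooth sets, we know of no earlier bound better than $D/n$ that uses only projections and is free of $N$, the dimension and regularity constants. Liu and Grimmer (2023) reach order $n^{-2}$ with different information, namely an interior point and a gauge oracle for each set. Pang (2015) stores supporting halfspaces to obtain local superlinear convergence in finite dimensions under a constraint qualification. The first exponent in (1) appears in the work of Carmon et al. (2021), who minimize a maximum of $N$ Lipschitz convex functions to accuracy $\epsilon$ with $\tilde O(N\epsilon^{-2/3}+\epsilon^{-8/3})$ sequential randomized queries.

The method is stated in §2. Arbitrary sets are treated in §3, smooth sets and linear regularity in §4, and lower bounds in §5. We shall use the following standard estimate (Kiwiel and Lopuch, 1996, Lem. 1).

**Lemma 2** *Let $S$ be closed and convex, $\alpha\ge0$ and $w=x+\alpha(P_Sx-x)$. Then $\|w-c\|^2\le\|x-c\|^2-\alpha(2-\alpha)d_S^2(x)$ for all $c\in S$.*

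## 2 THE ALGORITHM AND ITS BASIC PROPERTIES

The method keeps the endpoint $y^n$ of the last long step and one affine function $G_i^n$ for each set.

**Algorithm 3**

*Step 0 (Initiation).* Set $y^0=x^0$, $G_i^0=0$ for all $i$, and $n=0$.

*Step 1 (Look-ahead).* Take $\alpha_n\in(0,\frac12]$ and put $z^n=x^n+\alpha_n(y^n-x^n)$.

*Step 2 (Halfspace selection).* If $z^n\in C_i$, let $g_i^n=0$. Otherwise let
$$g_i^n=\langle u_i,\cdot-p_i\rangle,\qquad p_i=P_{C_i}z^n,\qquad u_i=(z^n-p_i)/\|z^n-p_i\|.$$
Retain the indices in $J_n=\{i:g_i^n(x^n)>0\}$.

*Step 3 (Surrogate construction).* Let $y^{n+1}$ be the projection of $x^n$ on the polyhedron
$$\{v: G_i^n(v)\le0\ \ \forall i,\quad g_i^n(v)\le0\ \ \forall i\in J_n\}.$$
Let $\mu_i,\nu_i\ge0$ be Lagrange multipliers of these constraints, with $\nu_i=0$ for $i\notin J_n$. Put $G_i^{n+1}=\mu_iG_i^n+\nu_ig_i^n$, so that
$$x^n-y^{n+1}=\sum_i\nabla G_i^{n+1},\qquad G_i^{n+1}(y^{n+1})=0\quad\forall i. \tag{2}$$

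*Step 4 (Relaxation).* Put $w^n=x^n+\alpha_n(y^{n+1}-x^n)$. Set either $x^{n+1}=w^n$ (a *serious step*) or $x^{n+1}=x^n$ (a *null step*).

*Step 5.* Replace $n$ by $n+1$ and return to Step 1.

Rules for the choices in Steps 1 and 4 are given in §§3–4. Note that $g_i^n\le d_{C_i}$ everywhere, with equality at $z^n$. We write
$$r_n=r(x^n),\qquad h_n=\|y^{n+1}-x^n\|,\qquad\delta_n=\|y^{n+1}-y^n\|.$$

**Lemma 4** *Algorithm 3 is well defined, $y^n$ is the projection of $x^n$ on $\{v:G_i^n(v)\le0\ \forall i\}$, and $\{x^n\}$ is a sequence of the SPM.*

*Proof.* We claim that $G_i^n\le0$ on $C_i$, and that $G_i^n$ is either identically zero or positive at $x^n$. Suppose this holds for some $n$. The polyhedron of Step 3 then contains $C$, so the projection and the multipliers exist. Clearly $G_i^{n+1}\le0$ on $C_i$. By the definition of $J_n$, the function $G_i^{n+1}$ is either zero or positive at $x^n$. By (2),
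$$G_i^{n+1}(w^n)=(1-\alpha_n)G_i^{n+1}(x^n),$$
so the claim holds for $n+1$.

The vector $x^{n+1}-y^{n+1}$ is a positive multiple of $x^n-y^{n+1}$. Hence (2) gives the optimality conditions for the asserted projection.

For a serious step, let the SPM project on $H_i=\{G_i^{n+1}\le0\}\supset C_i$. The resulting inequality is a positive multiple of $G_i^{n+1}\le0$. Suitable weights therefore give
$$\hat H=\Big\{\sum_iG_i^{n+1}\le0\Big\},$$
and $P_{\hat H}x^n=y^{n+1}$ by (2). Since $y^{n+1}\in\bigcap_iH_i$, this is the deepest surrogate, and $d_{\hat H}(x^n)\ge\max_id_{H_i}(x^n)$. A null step is the iteration of the SPM with all $H_i=\mathcal H$. ∎

**Lemma 5** *The sequence $\{x^n\}$ is Fejér monotone with respect to $C$, and for all $n$,*
$$\|y^n-x^n\|^2+\delta_n^2\le h_n^2, \tag{3}$$
$$\sum_{l\ge n}\delta_l^2\le h_n^2+\sum_{l>n}\delta_l^2\le d_C^2(x^n)\le D^2. \tag{4}$$

*Proof.* The point $y^{n+1}$ satisfies all inequalities $G_i^n\le0$, so Lem. 4 gives (3). Fejér monotonicity follows from Lem. 2.

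Fix $c\in C$ and let $\psi_l=\|x^l-c\|^2-h_l^2\ge0$. We have
$$\|x^{l+1}-c\|^2-\|x^{l+1}-y^{l+1}\|^2\le\psi_l.$$
For a null step this is an equality. For a serious step it follows from Lem. 2 and $\alpha(2-\alpha)+(1-\alpha)^2=1$. Together with (3), it yields $\psi_{l+1}\le\psi_l-\delta_{l+1}^2$. Sum over $l\ge n$ and take $c=P_Cx^n$. ∎

At $n=0$ we have $z^0=x^0$ and all violated sets are retained, so
$$0<r_0\le h_0=\delta_0. \tag{5}$$
By (3), $h_{n+1}\ge h_n/2$. Hence $x^n\notin C$ and $r_n>0$ for all $n$.

**Corollary 6** *If $r_n\to0$, then $\{x^n\}$ converges weakly to a point of $C$. It converges in norm if, in addition, $\operatorname{int}C\ne\emptyset$ or $d_C(x^n)\to0$.*

*Proof.* The function $r$ is weakly lower semicontinuous, so all weak cluster points lie in $C$. A Fejér monotone sequence is bounded and has at most one such cluster point. The statements on norm convergence follow from (Kiwiel and Lopuch, 1996, Cor. 7). ∎

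The purpose of the look-ahead is that $\|w^n-z^n\|=\alpha_n\delta_n$, and the numbers $\delta_n$ are square summable.

**Lemma 7** *Suppose $C_i$ is $\rho$-smooth, and let $t=\alpha_n\delta_n$.*

(i) *If $i\in J_n$, then $d_{C_i}(w^n)\le\max\big\{t,\ \sqrt{((1-\alpha_n)r_n+\rho)^2+t^2}-\rho\big\}$.*

(ii) *If $i\notin J_n$, then $d_{C_i}(w^n)\le d_{C_i}(z^n)+t$ and $d_{C_i}(z^n)\le\alpha_n\|y^n-x^n\|$.*

*Proof.* (i) Write $z^n=p_i+du_i$ and $w^n=p_i+\gamma u_i+v$, where $d>0$ and $v\perp u_i$. Then $t^2=(\gamma-d)^2+\|v\|^2$ and
$$\gamma=(1-\alpha_n)g_i^n(x^n)+\alpha_ng_i^n(y^{n+1})\le(1-\alpha_n)r_n.$$
If $\gamma<0$, then $\|w^n-p_i\|\le t$. If $\gamma\ge0$, the distance from $w^n$ to the ball of Def. 1 is $\sqrt{(\gamma+\rho)^2+\|v\|^2}-\rho$.

(ii) The first inequality holds because $d_{C_i}$ is nonexpansive. For the second, $d_{C_i}(z^n)\le g_i^n(z^n)-g_i^n(x^n)\le\|z^n-x^n\|$. ∎

**Remark 8** The three points $y,z,w$ follow the pattern of Nesterov's acceleration, in the form used by Lan (2015). Aggregation by multipliers comes from bundle methods; see Kiwiel (1995). Two features make Algorithm 3 an instance of the SPM. The point projected in Step 3 is the moving iterate itself, and cuts that this iterate satisfies are discarded. Most of the work in §4 goes into showing that discarding them costs only a constant factor.

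## 3 CONVERGENCE RESULTS FOR ARBITRARY SETS

**Theorem 9** *Suppose $\alpha_n=1/(n+2)$ and all steps are serious. Then each iteration uses one projection on each set, $\{x^n\}$ converges weakly to a point of $C$, and*
$$r_n\le\frac{\sqrt2\,D}{n+1}\qquad\forall n\ge0.$$

*Proof.* Let $b_n=(n+1)^2r_n^2$. By (3), $\|y^n-x^n\|+\delta_n\le\sqrt2h_n$. Thus Lem. 7 with $\rho=0$ gives
$$b_{n+1}\le\max\{b_n+\delta_n^2,\ 2h_n^2\}.$$
By (5), $b_0\le D^2$ and $b_1\le2h_0^2$. By induction, for every $n\ge1$ there is $k<n$ such that
$$b_n\le2h_k^2+\sum_{k<l<n}\delta_l^2.$$
The right side is at most $2D^2$ by (4). Now apply Cor. 6. ∎

**Remark 10** For a weighted residual the quadratic program can be avoided. Fix weights $\lambda_i>0$ with sum $1$, and let $F=(\sum_i\lambda_id_{C_i}^2)^{1/2}$. Define $y^{n+1}$ as the projection of $x^n$ on the intersection of just two halfspaces,
$$\langle x^n-y^n,v-y^n\rangle\le0,\qquad\sum_i\lambda_i\langle z^n-P_{C_i}z^n,\ v-P_{C_i}z^n\rangle\le0.$$
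By induction both contain $C$, and the proof of Lem. 5 is unchanged. In the weighted product space of Pierra (1984), $F$ is the distance to $\prod_iC_i$. The argument of Lem. 7(i), applied there with $\rho=0$, gives
$$F^2(w^n)\le(1-\alpha_n)^2F^2(x^n)+\alpha_n^2\delta_n^2.$$
With the steps of Theorem 9 we get $F(x^n)\le\sqrt2D/(n+1)$. This variant is Fejér monotone, but we do not claim that it is an instance of the SPM.

## 4 SMOOTH SETS AND LINEAR REGULARITY

In this section all sets are $\rho$-smooth, where $\rho=0$ is allowed, and Algorithm 3 uses the following rule. The rule does not involve $\rho$.

**Definition 11** The *adaptive rule* starts with $\alpha_0=\frac12$. If
$$r(w^n)\le(1-\alpha_n/2)\,r_n,$$
the step is serious and $\alpha_{n+1}=\min\{2\alpha_n,\frac12\}$. Otherwise the step is null and $\alpha_{n+1}=\alpha_n/2$. A null step is called *blocked* if $d_{C_i}(z^n)>r_n/2$ for some $i\notin J_n$.

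Each iteration now projects the two points $z^n$ and $w^n$ on each set. The sequence $\{r_n\}$ is nonincreasing, and every $\alpha_n$ is a power of $2$.

**Lemma 12** (i) *A null step that is not blocked satisfies*
$$\delta_n^2>\min\Big\{\frac{r_n^2}{16\alpha_n^2},\ \frac{r_n(r_n+\rho)}{2\alpha_n}\Big\}.$$

(ii) *If step $n$ is null and $d_C(x^n)\le Kr_n$ with $K\ge1$, then $\alpha_n>1/(4K^2)$.*

*Proof.* We omit the index $n$ and put $t=\alpha\delta$.

(i) Some $i$ has $d_{C_i}(w)>(1-\alpha/2)r\ge3r/4$. If $i\notin J$, then Lem. 7(ii) gives $t>r/4$. If $i\in J$, then Lem. 7(i) gives either $t>3r/4$ or
$$t^2>((1-\alpha/2)r+\rho)^2-((1-\alpha)r+\rho)^2\ge\alpha r(r+\rho)/2.$$

(ii) By (3)–(4), both $\delta$ and $\|y-x\|$ are at most $Kr$. If the step is blocked, Lem. 7(ii) gives $\alpha>1/(2K)$. Otherwise (i) gives $\alpha>\min\{1/(4K),1/(2K^2)\}$. ∎

A blocked step may gain nothing, because the cut that caused it is discarded. The next lemma shows that a gain must follow later, although the algorithm has forgotten that cut.

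**Lemma 13** *Suppose step $k$ is blocked and $\alpha:=\alpha_k\le\frac18$. If steps $k,\dots,m-1$ include at least $16$ serious steps with parameter $\alpha/2$, then*
$$\sum_{l=k}^{m-1}\delta_l\ge\frac{r_k}{4\alpha}.$$

*Proof.* Let $g=g_i^k$, where $i\notin J_k$ and $d_{C_i}(z^k)>r_k/2$. Put $A=-g(x^k)\ge0$ and $B=g(y^k)$. Since $g(z^k)>r_k/2$,
$$\alpha B>(1-\alpha)A+r_k/2.$$
Suppose the sum is less than $r_k/(4\alpha)$, and hence less than $B/2$. Since $\|\nabla g\|=1$, we get $g(y^l)>B/2$ for $k\le l\le m$.

By Step 4, $x^m=\pi x^k+(1-\pi)\bar y$. Here $\bar y$ is a convex combination of $y^{k+1},\dots,y^m$, and $\pi$ is the product of $1-\alpha_l$ over the serious steps among $k,\dots,m-1$. Thus
$$\pi\le(1-\alpha/2)^{16}\le\frac1{1+8\alpha}\le1-4\alpha.$$
It follows that
$$r_m\ge g(x^m)\ge-A+2\alpha B>(1-2\alpha)A+r_k\ge r_k,$$
which contradicts the monotonicity of $\{r_n\}$. ∎

**Proposition 14** *There is an absolute constant $c_0$ with the following property. Let $k,T\ge0$, $K\ge1$ and $R=r_k$. Suppose $r_{k+T}>R/2$ and $d_C(x^l)\le Kr_l$ for all $l\le k+T$. Then*
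$$T+1\le c_0M,\qquad\text{where}\quad M=K^{2/3}+K\sqrt{R/(R+\rho)}.$$

*Proof.* We consider the $T$ steps $k\le l<k+T$. By (4), sums over these steps satisfy
$$\sum\delta_l^2\le K^2R^2,\qquad\sum\delta_l\le KR\sqrt T. \tag{6}$$
By Lem. 12(ii), $\alpha_l>1/(8K^2)$ for all $l\le k+T$. So the parameters take at most $\Lambda=3+2\log_2K=O(M)$ values. Let $\bar\alpha$ be the power of $2$ with
$$\frac1{16M}<\bar\alpha\le\frac1{8M}.$$
We count three classes of steps.

(a) *Serious steps with $\alpha_l\ge\bar\alpha$.* Each multiplies the residual by at most $1-\bar\alpha/2$. Since $r_{k+T}>R/2$, there are at most $2\ln2/\bar\alpha\le23M$ of them.

(b) *Unblocked null steps with $\alpha_l\le\bar\alpha$.* By Lem. 12(i) and $r_l>R/2$, each has
$$\delta_l^2>\min\{M^2R^2,\ MR(R+\rho)\}\ge K^2R^2/M.$$
The last inequality uses $K^2\le M^3$ and $K^2R\le M^2(R+\rho)$. By (6), there are at most $M$ such steps.

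(c) *Blocked steps with $\alpha_l\le\bar\alpha$.* Fix a value $\alpha\le\bar\alpha$, and let $k_1<\dots<k_b$ be the blocked steps with this parameter. After step $k_j$ the parameter is $\alpha/2$. It can return to $\alpha$ only through a serious step with parameter $\alpha/2$.

Hence Lem. 13 applies to each of the disjoint intervals $[k_1,k_{17}),[k_{17},k_{33}),\dots$. There are at least $b/16-1$ of these, and each contributes at least $R/(8\alpha)$ to $\sum\delta_l$. By (6),
$$b\le16+128\,\alpha K\sqrt T.$$
The possible values of $\alpha$ add up to at most $1/(4M)$, and $K\le M^{3/2}$. So this class has at most $16\Lambda+32\sqrt{MT}$ steps.

The remaining steps are handled by a counting device familiar from step size control; cf. Cartis and Scheinberg (2018). Each of them is serious with $\alpha_l<\bar\alpha$ or null with $\alpha_l>\bar\alpha$. It therefore lowers the nonnegative integer $|\log_2(\alpha_l/\bar\alpha)|$ by $1$. A step in (a)–(c) raises this integer by at most $1$. Its value at $l=k$ is at most $\max\{\Lambda,\log_2(16M)\}=O(M)$. Consequently
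$$T\le2\big(24M+16\Lambda+32\sqrt{MT}\big)+O(M)=O(M)+64\sqrt{MT}.$$
This gives $T=O(M)$, and the claim follows because $M\ge1$. ∎

We can now prove the main result. Below, $c$ denotes an absolute constant, which we have not tried to optimize.

**Theorem 15** *Suppose all sets are $\rho$-smooth and the adaptive rule is used. Then for $0<\epsilon<r_0$, the first $n$ with $r_n\le\epsilon$ satisfies*
$$n\le c\left[\Big(\frac D\epsilon\Big)^{2/3}+\frac{D}{\sqrt{\epsilon(\epsilon+\rho)}}\right]. \tag{7}$$
*Moreover, $r_n\le c\,\Phi(n)$ for all $n\ge1$, and $\{x^n\}$ converges weakly to a point of $C$.*

*Proof.* Let $k_0=0$. Given $k_s$, put $R_s=r_{k_s}$, and let $k_{s+1}$ be the first index at which the residual is at most $R_s/2$. Before that index we have $d_C(x^l)\le D\le(2D/R_s)r_l$. So Prop. 14 with $K=2D/R_s$ shows that $k_{s+1}$ is finite and
$$k_{s+1}-k_s\le c_0\left[\Big(\frac{2D}{R_s}\Big)^{2/3}+\frac{2D}{\sqrt{R_s(R_s+\rho)}}\right].$$
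Sum over those $s$ with $R_s>\epsilon$. Since $R_{s+1}\le R_s/2$, both terms are dominated by geometric series, and (7) follows.

Now fix $n\ge1$ and let $\epsilon\uparrow r_n$ in (7). One of its two terms must be at least a constant multiple of $n$. So either $r_n=O(D/n^{3/2})$ or $r_n(r_n+\rho)=O(D^2/n^2)$. In the second case $r_nD=O(D^2/n)$ and $r_nn\rho=O(D^2/n)$, whence $r_n=O(D^2/(n(D+n\rho)))$. Weak convergence follows from Cor. 6. ∎

The hypothesis of the next theorem holds for some $\kappa$ whenever $(C_1,\dots,C_N)$ is boundedly linearly regular in the sense of Bauschke and Borwein (1996).

**Theorem 16** *In the setting of Theorem 15, suppose $d_C\le\kappa r$ on the closed ball with center $P_Cx^0$ and radius $D$. Then $\{x^n\}$ converges in norm to some $x^\infty\in C$, and $\|x^n-x^\infty\|\le2\kappa r_n$. From any iterate with residual $R$, the residual is halved within*
$$c\Big(\kappa^{2/3}+\kappa\sqrt{R/(R+\rho)}\Big) \tag{8}$$
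*iterations. Hence, for $0<\epsilon<r_0$ and $L=\lceil\log_2(r_0/\epsilon)\rceil$, the residual is at most $\epsilon$ after $c\kappa L$ iterations. If $\rho>0$, this also holds after*
$$c\Big(\kappa^{2/3}L+\kappa\log_2\big(1+\sqrt{r_0/\rho}\big)\Big) \tag{9}$$
*iterations.*

*Proof.* The iterates stay in the stated ball by Fejér monotonicity. So Prop. 14 applies with $K=\kappa$ and gives (8).

In the notation of the previous proof, $R_s\le2^{-s}r_0$. Hence at most $L$ stages have $R_s>\epsilon$, and for $\rho>0$,
$$\sum_s\sqrt{\frac{R_s}{R_s+\rho}}\le\sum_{s\ge0}\min\big\{1,\,2^{-s/2}\sqrt{r_0/\rho}\big\}=O\big(\log_2(1+\sqrt{r_0/\rho})\big).$$
This proves both counts.

Norm convergence follows from Cor. 6. Fejér monotonicity with respect to $P_Cx^n$ gives $\|x^n-x^\infty\|\le2d_C(x^n)$. ∎

## 5 LOWER BOUNDS

**Definition 17** A *projection method with $T$ rounds* is a deterministic procedure of the following kind. In each round it names finitely many points, which may depend on all earlier answers, and receives their projections on all the sets. After $T$ rounds it outputs a point $\bar x$. It may know $x^0$, $N$, $D$, $\rho$ and $\kappa$, but has no other information on the sets.

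Thus $n$ iterations take $n$ rounds in Theorem 9 and $2n$ rounds in Theorems 15–16.

The next proof uses the resisting oracle of Nemirovski and Yudin (1983). Its chain of differences is classical; cf. Carmon et al. (2021) and, for the split into odd and even links, Woodworth and Srebro (2016).

**Theorem 18** *Let $\dim\mathcal H=\infty$, let a projection method with $T\ge1$ rounds be given, and put $m=T+1$.*

(i) *For every $D>0$ there are $m$ halfspaces with $d_C(x^0)=D$ and*
$$r(\bar x)\ge D/(\sqrt2\,m^{3/2}).$$

(ii) *For every $D>0$ and $\rho\ge0$ there are two $\rho$-smooth sets with $d_C(x^0)=D$ and*
$$r(\bar x)\ge\sqrt{\rho^2+D^2/(4m^2)}-\rho.$$

(iii) *For every $\kappa>2$ there are two affine subspaces with $d_C\le\kappa r$ on $\mathcal H$ and*
$$r(\bar x)\ge\kappa^{-1}(1-2/\kappa)^T\,r(x^0)>0.$$

*In particular, the worst-case residual over all finite families of $\rho$-smooth sets with $d_C(x^0)=D$ is at least $\Phi(T+1)/10$.*

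*Proof.* Take $x^0=0$. Let $e,e_1,\dots,e_m$ be orthonormal vectors, to be chosen below, and let $\beta>0$ and $q\in(0,1]$. Put
$$\eta=\langle e,\cdot\rangle,\qquad\xi_0\equiv\beta,\qquad\xi_j=\langle e_j,\cdot\rangle,\qquad\ell_j=q\xi_{j-1}-\xi_j\quad(1\le j\le m).$$
In (i) the sets are $C_j=\{\ell_j\le0\}$. In (ii) they are the closed $\rho$-neighborhoods of the affine subspaces
$$L_1=\{\eta=\rho,\ \ell_j=0\text{ for odd }j\},\qquad L_2=\{\eta=-\rho,\ \ell_j=0\text{ for even }j\}.$$
In (iii) we use the same sets with $\rho=0$. The equations defining each $L_i$ have mutually orthogonal gradients.

If $v$ is orthogonal to $e_k,\dots,e_m$, then $\ell_j(v)=0$ for all $j>k$. So the projection of $v$ on any of these sets is determined by $v,e,e_1,\dots,e_k$. We may therefore fix $e$ and choose the remaining vectors while the method runs. Once the points of round $k$ have been named, choose $e_k$ orthogonal to the earlier vectors and to all points named so far. Finally choose $e_m$ orthogonal to all of these and to $\bar x$. All answers are consistent with the resulting sets, and $\xi_m(\bar x)=0$.

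(i) Let $q=1$ and $\beta=D/\sqrt m$. The point of $C$ nearest to $0$ is $\beta\sum_je_j$, which has norm $D$. Since $\sum_j\ell_j(\bar x)=\beta$ and $\|\nabla\ell_j\|\le\sqrt2$, we get $r(\bar x)\ge\beta/(\sqrt2\,m)$.

(ii) For every $q$ and at every point,
$$(r+\rho)^2\ge\tfrac12\big(d_{L_1}^2+d_{L_2}^2\big)\ge\rho^2+\eta^2+\tfrac14\sum_j\ell_j^2. \tag{10}$$
Hence $\eta$ and all $\ell_j$ vanish on $C$. Conversely, a point at which they vanish is at distance $\rho$ from both $L_i$, and so lies in $C$. With $q=1$ and $\beta=D/\sqrt m$, we again have $d_C(0)=D$. Also $\sum_j\ell_j^2(\bar x)\ge\beta^2/m=D^2/m^2$, and (10) gives the claim.

(iii) Let $q=1-2/\kappa$ and $\zeta_j=q^j\beta-\xi_j$. Then $\zeta_0=0$, $\ell_j=\zeta_j-q\zeta_{j-1}$ and $d_C^2=\eta^2+\sum_j\zeta_j^2$. By the triangle inequality,
$$\sum_j\ell_j^2\ge(1-q)^2\sum_j\zeta_j^2.$$
So (10) gives $d_C\le\kappa r$. Moreover, $r(0)=q\beta$ and $d_C(\bar x)\ge q^m\beta$, which proves the claim.

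Finally, the bound in (ii) is at least $D^2/(8m(D+m\rho))$. So the larger of the bounds in (i) and (ii) is at least $\Phi(m)/(8+\sqrt2)$. ∎

**Remark 19** Theorem 18 shows that Theorem 15 is optimal up to an absolute factor for all $n$, $D$ and $\rho$. By part (ii) with $\rho=0$, Theorem 9 is optimal up to the factor $2\sqrt2$.

The exponents of $\kappa$ in Theorem 16 cannot be lowered either. For the bound $c\kappa L$ this follows from (iii). For (9), consider the halfspaces of (i), for which $\rho$ may be arbitrarily large. Adding $\sqrt2\,r(x)\sum_jje_j$ to any $x$ makes it feasible, so we may take $\kappa=\sqrt2\,m^{3/2}$. Yet at least $m$ rounds are needed to reduce the residual by the factor $2m$.

We leave open whether the SPM can attain the order (1) when its halfspaces must come from exact projections of the current iterate.
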